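# Connectedness and Stability of Robust Benson Efficient Solutions under Additive Uncertainty and the Ma–Trudinger–Wang Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask which vector optimization problems keep their robust Benson efficient solution sets connected under every additive uncertainty and every free disposal set. We answer this for continuous, naturally cone-quasiconvex objectives with finitely many components on a compact convex set. The property holds exactly when the proper Pareto front either has dimension at most one, or is a nondegenerate $C^2$ hypersurface of its affine hull satisfying the weak Ma–Trudinger–Wang condition of optimal transport. Smoothness is a conclusion here and is not assumed. When all nonzero weighted sums have unique minimizers, the same alternative characterizes Hausdorff continuity and Hausdorff well-posedness of all strictly solvable problems with additive uncertainty. Examples illustrate both branches of the alternative and its failure.

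**Keywords** Uncertain vector optimization · Robust Benson efficient solution · Free disposal set · Connectedness · Well-posedness · Ma–Trudinger–Wang condition

**Mathematics Subject Classification** 49K40 · 49Q22 · 52A20 · 90C29 · 90C31

## 1 Introduction

A vector optimization problem usually has many efficient solutions. Two basic questions are whether they form a connected set and whether this set varies continuously with the data. For convex problems ordered by a cone, positive results on connectedness go back at least to Naccache [14]. The properly efficient solutions of Benson [2] and Henig [6] suit such questions well, because in the convex case they are the minimizers of positively weighted sums.

These questions have since been studied with more general sets in place of the cone. In 2022, Shao et al. [15] treated connectedness for equilibrium problems with free disposal sets. Han [4] and Han and Zhao [5] studied connectedness and stability of optimal points with respect to improvement sets, and Zhou et al. [18] obtained semicontinuity results for free disposal sets. These works give sufficient conditions.

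In 2025, Anh, Thuy and Zhao [1] combined free disposal sets with uncertainty. Their robust Benson efficient solutions compare the outcome of a decision in a reference scenario with all outcomes in all scenarios. Their definition allows any free disposal set $D$, whereas their semicontinuity theorem concerns a translate $d_0+K$ of the ordering cone. Now suppose that the uncertainty is additive, $\zeta(x,\theta)=f(x)+g(\theta)$. Then the scenarios can be absorbed into $D$, and even $d_0+K$ turns into a free disposal set that is in general nonconvex. This leads to the following question.

*For which nominal objectives $f$ are the robust Benson efficient solutions connected, or stable, whatever the additive uncertainty and the free disposal set?*

Let $f$ be continuous and naturally $K$-quasiconvex on a compact convex set, with values in $\mathbb R^p$. We prove that connectedness always holds if and only if the proper Pareto front of $f$ is of one of two kinds:

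- it has topological dimension at most one;
- it is a nondegenerate $C^2$ hypersurface of its affine hull, and its curvature in each fixed tangent direction is a concave function of the weight vector.

The second condition is the weak form of the condition of Ma, Trudinger and Wang [13] from the regularity theory of optimal transport. If weighted sums of $f$ have unique minimizers, the same alternative is necessary and sufficient for the stability of all strictly solvable additive problems. The necessity part also shows that Theorems 4.3 and 5.1 of [1] need an additional hypothesis (Remark 5.1).

The closest earlier ideas come from outside vector optimization. Loeper [11] related the Ma–Trudinger–Wang condition to a maximum principle and to connectedness of contact sets for $C^4$ costs; see also Kim and McCann [10]. Loeper and Trudinger [12] treated twisted, nondegenerate $C^2$ costs, and Khan and Zhang [9] studied smooth convex costs of the form $\Psi(x-y)$. A Pareto front may have corners, flat faces and varying dimension, so these results do not apply to it. Our main task is to show that connectedness itself forces smoothness and nondegeneracy, unless the front has dimension at most one. In convex geometry, Holmsen and Karasev [7] use the acyclicity of $M\setminus(M+T)$ for compact convex $M$ and $T$. Our question corresponds to arbitrary $T$.

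The paper is organized as follows. Sect. 2 fixes notation and tools. Sect. 3 reduces connectedness to a covering property of translates. Sect. 4 classifies the fronts with this property. Sect. 5 treats semicontinuity and Hausdorff well-posedness, and Sect. 6 concludes.

## 2 Preliminaries

Let $\Omega$ be a nonempty compact convex subset of a normed space. Let $\mathbb Y=\mathbb R^p$, $p\ge2$, be identified with its dual. Let $K\subset\mathbb Y$ be a closed convex pointed cone with nonempty interior, and fix $e\in\operatorname{int}K$. The dual cone is $K^*$, and $K^\#=\operatorname{int}K^*$ is the set of functionals positive on $K\setminus\{0\}$. A nonempty set $D$ is a *free disposal set* if $D+K=D$. A *continuum* is a compact connected set, and the empty set counts as connected.

**Definition 2.1** [1, Definition 3.1] Let $\zeta:\Omega\times\Theta\to\mathbb Y$ and $\theta_0\in\Theta$. A point $x\in\Omega$ is a *robust Benson efficient solution*, written $x\in\mathrm{BEff}(\zeta,D)$, if
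$$\operatorname{clcone}\big(\zeta(\Omega\times\Theta)-\zeta(x,\theta_0)+D\big)\cap(-K)=\{0\}.$$

The following assumption on $f:\Omega\to\mathbb Y$ is in force throughout. Every continuous $K$-convex map satisfies it.

($\mathcal A1$) $f$ is continuous and naturally $K$-quasiconvex [1, 17]: for $x_0,x_1\in\Omega$ and $\lambda\in\,]0,1[$ there is $\mu\in\,]0,1[$ with
$$f((1-\lambda)x_0+\lambda x_1)\in(1-\mu)f(x_0)+\mu f(x_1)-K.\tag{1}$$

We put $M:=f(\Omega)+K$ and
$$h(\tau):=\min_{x\in\Omega}\tau(f(x)),\qquad F(\tau):=\{y\in f(\Omega):\tau(y)=h(\tau)\}.$$
The map $F$ has closed graph. We write $F(\Lambda)=\bigcup_{\tau\in\Lambda}F(\tau)$ and call $P:=F(K^\#)$ the *proper Pareto front*. The next two lemmas contain standard facts.

**Lemma 2.1** *The set $M$ is closed and convex. For $\tau\in K^\#$, the set $F(\tau)$ is the face of $M$ on which $\tau$ is minimal. For $y\in P$, the set $f^{-1}(y)$ is convex.*

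*Proof* The pairs $(\lambda,\mu)\in[0,1]^2$ satisfying (1) form a compact set with a nonempty convex section over each $\lambda$. This set is connected and contains $(0,0)$ and $(1,1)$, so every $\mu$ occurs. Hence $M$ is convex. The other claims follow from compactness, (1), and the strict positivity of $\tau\in K^\#$. □

Following Henig [6], call a closed convex pointed cone $K'$ a *dilation* of $K$ if $K\setminus\{0\}\subset\operatorname{int}K'$. The intersection of two dilations is a dilation.

**Lemma 2.2** *Let $T,T'$ be free disposal sets.*

(a) *$\operatorname{clcone}T\cap(-K)=\{0\}$ iff $T\cap(-\operatorname{int}K')=\emptyset$ for some dilation $K'$.*

(b) *If $T'$ has the property in (a), $T\subset T'+B$ with $B$ bounded, and $0\notin\operatorname{cl}T$, then $T$ has it too.*

*Proof* (a) Sufficiency is clear. For necessity, take the cone generated by a small closed convex neighborhood of a compact base of $K$.

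(b) Choose $q$ with $B\subset q+K$. Then $T$ misses $q-\operatorname{int}K'$ for a dilation $K'$, and $\operatorname{cl}T$ misses $-K$. Suppose that $s_n\in T$ and $s_n/|s_n|$ converges to a point of $-K$. A bounded subsequence would give a point of $\operatorname{cl}T\cap(-K)$. If $|s_n|\to\infty$, then eventually $s_n\in q-\operatorname{int}K'$. Both are impossible. □

For nonempty $E\subset\mathbb Y$, let
$$S(E):=\{x\in\Omega:\operatorname{clcone}(M+E-f(x))\cap(-K)=\{0\}\}.$$
We call $\zeta$ *additive* if $\zeta(x,\theta)=f(x)+g(\theta)$. In that case
$$\mathrm{BEff}(\zeta,D)=S\big(g(\Theta)-g(\theta_0)+D\big).$$
In particular, if $D=d_0+K$, $g(\Theta)=B$ and $g(\theta_0)=d_0$, the solution set is $S(B)$. Clearly $S(B\cup B')=S(B)\cap S(B')$. For compact $B$, Lemma 2.2(b) with $T'=K$ and the definition give
$$f(x)\notin M+B\ \Longrightarrow\ x\in S(B)\ \Longrightarrow\ f(x)\notin M+B+(K\setminus\{0\}).\tag{2}$$

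Below, $\check H$ denotes Čech cohomology with integer coefficients and $\dim$ denotes topological dimension.

**Lemma 2.3** *The following statements hold.*

(a) [16, Vietoris–Begle theorem] *A continuous surjection between compact metric spaces whose fibers are homeomorphic to convex sets induces isomorphisms on $\check H^*$. In particular, one space is connected iff the other is.*

(b) [8] *If $X$ is compact metric and $\dim X\le1$, then $\check H^2(X,X')=0$ for every closed $X'\subset X$.*

(c) [8] *A subset of $\mathbb R^p$ that is a countable union of compact sets of dimension at most one has dimension at most one.*

## 3 Connectedness Conditions for Robust Benson Efficient Solution Sets

For $a,b\in M$, define
$$I(a,b):=\{y\in M: M-y\subset(M-a)\cup(M-b)\}.$$
Thus a point $y\in M$ lies in $I(a,b)$ iff every translate of $M$ containing $y$ contains $a$ or $b$. Since $M$ is closed, this relation is closed in $(a,b,y)$.

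**Definition 3.1** The map $f$ has the *covering property* (CP) if, for all $a,b\in P$, some continuum in $I(a,b)$ contains $a$ and $b$.

This is a version for sets of Loeper's maximum principle [11].

**Lemma 3.1** *Let $\sigma,\tau\in K^*\setminus\{0\}$, $a\in F(\sigma)$, $b\in F(\tau)$ and $\ell:=\sigma-\tau$.*

(a) *Each $y\in I(a,b)$ minimizes some $\eta\in[\sigma,\tau]$ over $M$. If $\sigma,\tau\in K^\#$, then $I(a,b)$ is a compact subset of $F([\sigma,\tau])$.*

(b) *If $y,y'\in F([\sigma,\tau])$ and $\ell(y)=\ell(y')$, then $\eta(y)=\eta(y')$ for all $\eta\in[\sigma,\tau]$.*

(c) *Assume* (CP). *Let $\sigma,\tau\in K^\#$ and $\eta=(1-s)\sigma+s\tau$ with $0<s<1$. If $\sigma$ is injective on $F(\eta)$, then $F(\eta)\subset I(a,b)$.*

*Proof* (a) The image of $M-y$ under $(\sigma,\tau)$ is a convex subset of $\mathbb R^2$ missing the open negative quadrant. Separate these two sets.

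(b) All $\eta\in[\sigma,\tau]$ take the same value at $y'-y$. It is nonnegative by the optimality of $y$ and nonpositive by that of $y'$.

(c) Let $y\in F(\eta)$. From $\sigma(y-a)\ge0\ge\eta(y-a)$ we get $\ell(a)\le\ell(y)$, and similarly $\ell(y)\le\ell(b)$. By (CP), some $y'\in I(a,b)$ has $\ell(y')=\ell(y)$. By (a) and (b), $y'\in F(\eta)$ and $\sigma(y')=\sigma(y)$. Hence $y'=y$. □

**Lemma 3.2** *Suppose that* (CP) *fails, and let $d_0\in\operatorname{int}K$. Then there are $a,b\in P$, disjoint compact sets $O_1,O_2\subset f(\Omega)$ with $a\in O_1$, $b\in O_2$, and a finite set $B_0\ni d_0$ such that*
$$a,b\notin M+B_0\quad\text{and}\quad f(S(B_0))\subset O_1\cup O_2.$$

*Proof* Choose $a,b\in P$ in different components of the compact set $I(a,b)$. This set is covered by two open sets with disjoint closures, one containing $a$ and the other $b$. Let $O_1,O_2$ be the intersections of these closures with $f(\Omega)$. Let $R$ be the compact part of $f(\Omega)$ outside the two open sets.

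For $y\in R$ there is $z$ with $y\in M+z$ and $a,b\notin M+z$. Replacing $z$ by $z-\varepsilon e$, we may assume $y\in\operatorname{int}M+z$. Finitely many such open sets cover $R$. Let $B_0$ consist of the corresponding points $z$ and of $d_0$. Since $P$ misses $M+d_0$, the claim follows from (2). □

**Theorem 3.1** *Assume* ($\mathcal A1$) *and fix $d_0\in\operatorname{int}K$. The following statements are equivalent.*

(a) *$\mathrm{BEff}(\zeta,D)$ is connected for every additive $\zeta$ and every free disposal set $D$.*

(b) *$\mathrm{BEff}(\zeta,d_0+K)$ is connected for every additive $\zeta$ with finitely many scenarios.*

(c) *$f$ has* (CP).

*Proof* Clearly (a) implies (b). If (c) fails, Lemma 3.2 and (2) show that $S(B_0)$ is disconnected, so (b) fails.

Assume (c), and let $x_1,x_2\in S(E)$. By Lemma 2.2(a), there is a dilation $K'$ such that
$$x_1,x_2\in S':=\{x\in\Omega:f(x)\notin M+E+\operatorname{int}K'\}\subset S(E).$$
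Let $a_i=f(x_i')$ minimize an element of $(K')^\#$ over $f(\Omega)\cap(f(x_i)-K')$. Then $M$ misses $a_i-\operatorname{int}K'$. By separation, $a_i$ minimizes over $M$ an element of $(K')^*\setminus\{0\}\subset K^\#$, so $a_i\in P$. By (1), $f$ maps $[x_i,x_i']$ into $f(x_i)-K'$. Hence this segment lies in $S'$.

Let $Q\subset I(a_1,a_2)\subset P$ be a continuum containing $a_1,a_2$. The set $M+E+\operatorname{int}K'$ is a union of translates of $M$ missing $a_1$ and $a_2$, so it misses $Q$. Thus $f^{-1}(Q)\subset S'$. By Lemmas 2.1 and 2.3(a), $f^{-1}(Q)$ is connected. Together with the two segments, it joins $x_1$ to $x_2$ in $S(E)$. □

*Example 3.1* Let $K=\mathbb R^3_+$ and $f(x)=x$ on the standard simplex. Let $B$ consist of $d_0=(1,1,1)$ and the three permutations of $(-1,\frac13,\frac13)$. By (2), $S(B)$ is the set of points of the simplex with two coordinates smaller than $\frac13$. It has three components. So four additive scenarios can disconnect the solution set of a linear problem.

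## 4 Classification of Pareto Fronts with the Covering Property

Put $V:=\operatorname{span}(P-P)$.

**Definition 4.1** We call $P$ an *MTW front* if $\dim V\ge3$, the function $h$ is $C^2$ on $K^\#$ with Hessian of constant rank $\dim V-1$, and, for every $v\in V$, the function
$$\kappa_v(\tau):=\sup_{\sigma\in\mathbb Y}\{2\sigma(v)+\nabla^2h(\tau)(\sigma,\sigma)\}$$
is concave on $K^\#\cap v^\perp$.

By formula (8) below, $\kappa_v(\tau)$ is the second fundamental form of $P$ in the direction $v$, measured by the normal $\tau$.

We first determine the possible flat faces.

**Lemma 4.1** *Assume* (CP), *and let $\tau\in K^\#$. If $F(\tau)$ is not a singleton, then it is a segment $[a,b]$, and $F(\sigma)=[a,b]$ for every $\sigma\in K^\#$ with $\sigma(b-a)=0$.*

*Proof* Let $a,b$ realize the diameter of $F(\tau)$, and put $v=b-a$. By Lemma 3.1(a), $I(a,b)\subset F(\tau)$. By (CP), it contains a point $y$ with $\langle y-a,v\rangle=|v|^2/2$. Intersecting the defining inclusion with $\ker\tau$ gives
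$$F(\tau)-y\subset(F(\tau)-a)\cup(F(\tau)-b).$$
By the choice of $a,b$, the right side meets $v^\perp$ only at $0$. The left side is convex and has points on both sides of $v^\perp$, so it lies on a line. Thus $F(\tau)=[a,b]=I(a,b)$.

Let $\sigma\in K^\#\cap v^\perp$ and $c\in F(\sigma)$. For $t\in[0,1]$, the relation $a+tv\in I(a,b)$ shows that $c-tv$ or $c+(1-t)v$ lies in $M$, and hence in $F(\sigma)$. Taking $t=\frac12$, we see that $F(\sigma)$ is a segment parallel to $v$. Taking for $c$ its initial endpoint and letting $t\downarrow0$, we get $c+v\in F(\sigma)$. By symmetry the two segments have equal length, so $F(\sigma)=[c,c+v]$.

For $s\in\,]0,1[$ and small $\varepsilon>0$, put
$$\tau_\varepsilon=\tau+\varepsilon sv,\qquad\sigma_\varepsilon=\sigma-\varepsilon(1-s)v,\qquad\eta_s=(1-s)\tau_\varepsilon+s\sigma_\varepsilon=(1-s)\tau+s\sigma.$$
The face $F(\eta_s)$ is a translate of $[0,v]$, so $\tau_\varepsilon$ is injective on it. Lemma 3.1(c) gives $F(\eta_s)\subset I(a_\varepsilon,c_\varepsilon)$ for $a_\varepsilon\in F(\tau_\varepsilon)$ and $c_\varepsilon\in F(\sigma_\varepsilon)$. Optimality gives $\langle v,a_\varepsilon\rangle\le\langle v,a\rangle$, so $a_\varepsilon\to a$. Similarly $c_\varepsilon\to c+v$. Letting $\varepsilon\to0$ and then $s\to0$, we obtain $b\in I(a,c+v)$.

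Applied to $c\in M$, this says that $c-v\in M$ or $2c-a\in M$. The first is impossible. The second gives $\sigma(a)\le\sigma(c)$, so $F(\sigma)=[a,b]$. □

**Lemma 4.2** *Assume* (CP). *Then either $\dim P\le1$, or all of the following hold: $\dim V\ge3$; no $\tau\in K^\#$ vanishes on $V$; $F$ is single-valued on $K^\#$; and $F(\sigma)=F(\tau)$ with $\sigma,\tau\in K^\#$ implies that $\sigma|_V$ and $\tau|_V$ are proportional.*

*Proof* For $y\in P$, let $N(y):=\{\tau\in K^\#:y\in F(\tau)\}$. This is a convex cone, closed in $K^\#$.

*Step 1: If $\dim N(y)\ge p-1$ for all $y\in P$, then $\dim P\le1$.*

Each $N(y)$ then meets a segment $[\sigma,\tau]\subset K^\#$ with rational endpoints. So $P$ is a countable union of compact sets $F([\sigma,\tau])$. If $\sigma-\tau$ is injective on such a set, the set embeds in $\mathbb R$. Otherwise Lemmas 3.1(b) and 4.1 show that it is a segment. Now apply Lemma 2.3(c).

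*Step 2: Let $a\in P$, $\eta\in K^\#$ and $F(\eta)=\{y\}$. Let $L$ be a subspace, with $\eta\notin L$, in which $N_0:=N(a)\cap L$ has nonempty interior. Then $\dim N(y)\ge\dim L$. If equality holds, then $N(y)\subset L+\mathbb R\eta$ and $\eta\in\operatorname{ri}N(y)$.*

For each $\tau\in\operatorname{ri}N_0$, choose $\eta'=\eta+\varepsilon(\eta-\tau)\in K^\#$ with $\varepsilon>0$. If all these points belong to $N(y)$, then $\operatorname{span}N(y)\supset L+\mathbb R\eta$, and we are done.

Otherwise fix $\tau$ with $\eta'\notin N(y)$, and take $b\in F(\eta')$. By Lemma 3.1(c), $y\in I(a,b)$. By Lemma 3.1(a), $N(y)$ meets $[\tau',\eta'[$ for every $\tau'\in N_0$. Hence the projection $\pi:L+\mathbb R\eta\to L$ along $\eta'$ maps $N(y)\cap(L+\mathbb R\eta)$ onto a set containing $N_0$. This proves the inequality. In the case of equality, $\operatorname{span}N(y)$ lies in $L+\mathbb R\eta$, and $\pi$ maps it isomorphically onto $L$. Since $\pi(\eta)$ is a positive multiple of $\tau$, we get $\eta\in\operatorname{ri}N(y)$.

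*Step 3: Faces and corners.*

Suppose that some $F(\tau)$, $\tau\in K^\#$, is a segment $[a,b]$ with $a\ne b$. By Lemma 4.1, $\dim N(y)\ge p-1$ at every point of every such segment. At the other points of $P$, the same bound follows from Step 2 with $L=(b-a)^\perp$.

Next suppose that $F$ is single-valued on $K^\#$ and $\dim N(a)=p$ for some $a$. Then the bound follows from Step 2 with a hyperplane $L$ that meets $\operatorname{int}N(a)$ and misses $\eta$. In both cases Step 1 applies.

We may therefore assume that $F(\eta)=\{y(\eta)\}$ on $K^\#$, so that $y(\cdot)=\nabla h$ is continuous, and that
$$k:=\max_{a\in P}\dim N(a)\le p-1.$$
Put $L_a=\operatorname{span}N(a)$, and call $a$ *full* if $\dim L_a=k$. By Step 2, if $a$ is full and $\eta\in K^\#\setminus L_a$, then
$$y(\eta)\text{ is full},\qquad\eta\in\operatorname{ri}N(y(\eta)),\qquad L_{y(\eta)}\subset L_a+\mathbb R\eta.\tag{3}$$

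*Step 4: No $\eta_*\in K^\#$ lies in $L_a$ for all full $a$.*

Suppose otherwise. Fix a full $a$, take $\eta\in K^\#\setminus L_a$, and put $b=y(\eta)$. The segment $[\eta,\eta_*[$ lies in $L_b\setminus L_a$. Its intersection with $N(b)$ is nonempty and relatively closed, and it is relatively open by (3). Hence $y(\eta)=y(\eta_*)$. As $\eta$ was arbitrary, $\dim N(y(\eta_*))=p$, a contradiction.

So (3) applies to every $\eta\in K^\#$, with a suitable $a$. Every $b\in P$ is therefore full. Moreover, $N(b)$ is open and closed in $K^\#\cap L_b$, so $N(b)=K^\#\cap L_b$. If $k=p-1$, Step 1 applies.

*Step 5: The case $k\le p-2$.*

By (3), any two distinct spaces $L_a,L_b$ meet in dimension $k-1$. Fix two of them and put $Z=L_a\cap L_b$. A space $L_c$ not containing $Z$ meets $L_a$ and $L_b$ in different hyperplanes of $L_c$, so it lies in $L_a+L_b$. The spaces cover $K^\#$ and $k+1<p$, so some $L_d$ does not lie in $L_a+L_b$. Then $L_d\cap(L_a+L_b)=Z$. Any $L_c\subset L_a+L_b$ meets $L_d$ in dimension $k-1$, and so it contains $Z$ as well.

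Thus all the spaces contain $Z$. By Step 4, $Z\cap K^\#=\emptyset$, and therefore
$$N(y(\eta))=K^\#\cap(Z+\mathbb R\eta)\quad\text{for all }\eta\in K^\#.$$

It remains to show that $Z=V^\perp$, which also gives $\dim V=p-k+1\ge3$. If $\sigma\in Z$, then locally in $\eta$ and for small $\varepsilon$,
$$\varepsilon\sigma(y(\eta))=h(\eta+\varepsilon\sigma)-h(\eta).$$
The right side has gradient $y(\eta+\varepsilon\sigma)-y(\eta)=0$. So $\sigma$ is constant on $P$. Conversely, if $\sigma$ is constant on $P$, then $y(\eta+\varepsilon\sigma)=y(\eta)$ for every $\eta$ and small $\varepsilon$. Hence $\sigma\in L_a\cap L_b=Z$. □

We now turn to regularity. Let $U\subset\mathbb R^m$, $m\ge2$, be open and convex. A field $A$ of symmetric bilinear forms, identified with matrices, is called *orthogonally concave* on $U_0\subset U$ if
$$A(\xi_0)(v,v)\ge(1-\lambda)A(\xi_1)(v,v)+\lambda A(\xi_2)(v,v)\tag{4}$$
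whenever $\xi_1$, $\xi_2$ and $\xi_0=(1-\lambda)\xi_1+\lambda\xi_2$ lie in $U_0$, $0<\lambda<1$, and $v\perp\xi_2-\xi_1$. Up to sign, this is the codimension one convexity by which [12] expresses the weak Ma–Trudinger–Wang condition. The next proof adapts the classical Fourier argument for Korn-type inequalities.

**Lemma 4.3** *Let $A$ be measurable, locally bounded in $U$, and orthogonally concave on a set $U_0$ of full measure in $U$. Then $A|_{U_0}$ extends to an orthogonally concave field on $U$ which, on each compact subset, satisfies*
$$|A(\xi)-A(\xi')|\le C\delta\log(1/\delta)\quad\text{whenever }|\xi-\xi'|\le\delta\le\tfrac12.\tag{5}$$

*Proof* Let $\nu\perp v$ be unit vectors. On almost every line parallel to $\nu$, the function $A(v,v)$ is concave on a set of full measure. Its slopes are locally bounded in terms of local bounds for $A$. Hence the distributional derivative $\partial_\nu A(v,v)$ is locally bounded.

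Fix $\omega\ne0$. Suppose that a symmetric form $R$ satisfies $(\omega\cdot\nu)R(v,v)=0$ for all such pairs $(\nu,v)$. Then $R(v,v)=0$ whenever $v$ is not parallel to $\omega$, and so $R=0$. By compactness of the sphere, there are finitely many pairs $(\nu_j,v_j)$ such that
$$R\mapsto\big((\omega\cdot\nu_j)R(v_j,v_j)\big)_j$$
is injective for every $\omega\ne0$. Its Moore–Penrose left inverse is smooth and homogeneous of degree $-1$ in $\omega$.

Let $\chi\in C_c^\infty(U)$. The functions $\partial_{\nu_j}(\chi A)(v_j,v_j)$ are bounded and compactly supported. By the left inverse, the Littlewood–Paley piece of $\chi A$ at frequency $2^n$ is a sum of convolutions of these functions with kernels of $L^1$ norm $O(2^{-n})$. The gradients of the kernels have $L^1$ norm $O(1)$. This piece therefore oscillates by at most $C\min\{2^{-n},\delta\}$ over distance $\delta$. The low frequency part is Lipschitz. Summing, we find a field $\bar A$ that satisfies (5) and equals $A$ almost everywhere. It is orthogonally concave, by Fubini's theorem and continuity.

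Finally, let $\xi_0\in U_0$. For almost every direction $\nu$, almost every point of $U\cap(\xi_0+\mathbb R\nu)$ lies in $U_0$ and satisfies $A=\bar A$. A concave function on a dense subset of an open interval is continuous on that subset. So $A(\xi_0)(v,v)=\bar A(\xi_0)(v,v)$ for $v\perp\nu$. Such vectors $v$ are dense, and thus $A(\xi_0)=\bar A(\xi_0)$. □

**Lemma 4.4** *Let $u:U\to\mathbb R$ be convex and differentiable, with injective gradient. Put*
$$\alpha(q):=\sup_{\xi\in U}\{\xi\cdot q-u(\xi)\},\qquad\varphi_w(\xi):=\alpha(\nabla u(\xi)+w)-\alpha(\nabla u(\xi))\in\mathbb R\cup\{+\infty\}.$$
*The following statements are equivalent.*

(a) *$\varphi_w$ is quasiconcave on $U$ for every $w\in\mathbb R^m$.*

(b) *$u$ is $C^2$, $\nabla^2u$ is positive definite, and $A:=(\nabla^2u)^{-1}$ is orthogonally concave on $U$.*

*Proof* By invariance of domain, $\nabla u$ is a homeomorphism onto an open set $G$. The convex set $\partial\alpha(\nabla u(\xi))$ meets the open set $U$ only at $\xi$, so it equals $\{\xi\}$. Thus $\alpha$ is $C^1$ on $G$, with $\nabla\alpha=(\nabla u)^{-1}$.

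Steps 1–3 prove that (a) implies (b). Put $\Delta(\xi,w):=\varphi_w(\xi)-\xi\cdot w$. This function is nonnegative and convex in $w$. For $\xi_0\in[\xi_1,\xi_2]$, statement (a) reads
$$\Delta(\xi_0,w)\ge\min_{i=1,2}\{\Delta(\xi_i,w)+(\xi_i-\xi_0)\cdot w\}.\tag{6}$$
Let $U_0$ be the set of $\xi$ such that $\alpha$ has a second order expansion at $\nabla u(\xi)$, and let $A(\xi)$ be the Hessian of $\alpha$ there. By Alexandrov's theorem, $\nabla u(U_0)$ has full measure in $G$. In particular, $U_0$ is dense in $U$.

*Step 1: $\nabla\alpha$ is locally Lipschitz on $G$.*

Fix $\bar\xi\in U$ and $\xi_0\in U_0\setminus\{\bar\xi\}$. Then $\Delta(\xi_0,w)\le C_0|w|^2$ for small $w$. For $\xi$ near $\bar\xi$, put $d=\xi-\xi_0$, and fix $r>0$ independent of $\xi$ with $\xi_0-rd\in U$. Choose $C_1>4C_0/r$. For a unit vector $v\perp d$, consider
$$w=tv-C_1t^2d/|d|^2.$$
For small $t>0$ we have $|w|\le2t$. Apply (6) with $\xi_1=\xi$ and $\xi_2=\xi_0-rd$. The second entry of the minimum is at least $rC_1t^2>\Delta(\xi_0,w)$. Therefore
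$$\Delta(\xi,w)\le(4C_0+C_1)t^2.$$

Do this for two points $\xi_0$ for which the vectors $\bar\xi-\xi_0$ are independent. The unit spheres of the two hyperplanes $d^\perp$ have a convex hull containing a ball about $0$ of radius $2c>0$, uniformly for $\xi$ near $\bar\xi$. Since $w=tv+O(t^2)$, the convex hull of the vectors $w$ contains the ball of radius $ct$ for small $t$. Convexity gives $\Delta(\xi,w)\le C|w|^2$ for all small $w$, uniformly near $\bar\xi$. So $\alpha$ is both convex and locally semiconcave, which proves the claim.

*Step 2: $\alpha$ is $C^2$ on $G$.*

By Step 1, $A$ is locally bounded, and $U_0$ has full measure in $U$, since Lipschitz maps preserve null sets. The field $A$ is measurable, being a limit of difference quotients. Take $\xi_0,\xi_1,\xi_2,v$ as in (4), with $d=\xi_2-\xi_1\ne0$, and put $a_i=\frac12A(\xi_i)(v,v)$. Insert $w=tv+t^2\beta d/|d|^2$ in (6), divide by $t^2$, and let $t\to0$. This gives
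$$a_0\ge\min\{a_1-\lambda\beta,\ a_2+(1-\lambda)\beta\}.$$
The choice $\beta=a_1-a_2$ yields (4). By Lemma 4.3, $A$ extends to an orthogonally concave field satisfying (5). The locally Lipschitz map $\nabla\alpha$ has derivative $A\circ\nabla\alpha$ almost everywhere. This field is continuous, so $\nabla\alpha$ is $C^1$.

*Step 3: $A$ is positive definite.*

Suppose that $A(\xi_0)v=0$ with $v\ne0$. The curve $\xi(t)=\nabla\alpha(\nabla u(\xi_0)+tv)$ solves $\xi'=A(\xi)v$, $\xi(0)=\xi_0$. So does the constant curve. By (5) and Osgood's uniqueness theorem, the two coincide. This contradicts the injectivity of $\nabla\alpha$. The inverse function theorem now gives (b).

*Step 4: (b) implies (a).*

We use a quantitative form of the comparison with short segments in [12]. An argument is needed because $\nabla u(\xi)+w$ may leave $G$.

Fix $w\ne0$ and a segment $\xi_t=\xi_0+t\nu$, $t\in[0,1]$, in $U$. Let $\Lambda\subset U$ be a compact convex set containing it in its interior. Define $\alpha_\Lambda$ like $\alpha$, with the supremum taken over $\Lambda$. Since $\alpha_\Lambda\uparrow\alpha$ as $\Lambda$ exhausts $U$, it suffices to prove that
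$$\varphi(t):=\alpha_\Lambda(\nabla u(\xi_t)+w)-\alpha_\Lambda(\nabla u(\xi_t))$$
is quasiconcave. As $u$ is strongly convex on $\Lambda$, the maximizer $\nabla\alpha_\Lambda$ is Lipschitz. Write $H=\nabla^2u$ and
$$\eta_t=\nabla\alpha_\Lambda(\nabla u(\xi_t)+w),\qquad n_t=\eta_t-\xi_t,\qquad v_t=H(\xi_t)\nu.$$
Then $\psi:=\varphi'=n_t\cdot v_t$. Since $\xi_t\in\operatorname{int}\Lambda$ and $w\ne0$, the vector $n_t$ never vanishes, so $|n_t|$ is bounded below. We now omit the index $t$.

Add the optimality conditions for $\eta$ at two nearby values of $t$ and pass to the limit. For almost every $t$, this gives $H(\eta)(\eta',\eta')\le v\cdot\eta'$. The Cauchy–Schwarz inequality then yields
$$v\cdot\eta'\le A(\eta)(v,v).\tag{7}$$

For small $s>0$, put $l=\log(1/s)$ and consider the Lipschitz function
$$\psi_s(t):=\nu\cdot\frac{\nabla u(\xi+sn)-\nabla u(\xi)}{s}.$$
Let $A_s,H_s$ denote the values of $A,H$ at $\xi+sn$. All constants below are independent of $s$ and $t$. By Lemma 4.3, the quantities $A_s-A_0$, $H_s-H_0$ and $\psi_s-\psi$ are $O(sl)$. Also
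$$H_s-H_0=-H_0(A_s-A_0)H_0+O(s^2l^2).$$
Using (7) and $v\cdot\nu=A_0(v,v)$, we get almost everywhere
$$\psi_s'=\frac{(H_s-H_0)(\nu,\nu)}s+(H_s\nu)\cdot(\eta'-\nu)\le R(v,v)+Csl^2,$$
where
$$R:=A(\eta)-A_0-\frac{A_s-A_0}s.$$
By (4), $R$ is negative semidefinite on $n^\perp$. Moreover, $|R|\le Cl$ and $\operatorname{dist}(v,n^\perp)=|\psi|/|n|$. Hence
$$\psi_s'\le Cl|\psi_s|+Csl^2.$$

Suppose that $\psi(t_0)\le0$. Gronwall's inequality for the positive part of $\psi_s$ gives
$$\psi_s(t)\le C'l^2s^{1-C(t-t_0)}\quad\text{for }t\ge t_0.$$
Letting $s\to0$, we obtain $\psi(t)\le0$ for $t_0\le t<t_0+1/C$, and by iteration for all $t\ge t_0$. Thus $\varphi$ is quasiconcave. □

We can now prove the classification.

**Theorem 4.1** *Assume* ($\mathcal A1$). *Then $\mathrm{BEff}(\zeta,D)$ is connected for every additive $\zeta$ and every free disposal set $D$ if and only if $\dim P\le1$ or $P$ is an MTW front.*

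*Proof* By Theorem 3.1, we must show that this alternative is equivalent to (CP).

*Step 1: If $\dim P\le1$, then* (CP) *holds.*

Let $\Lambda\subset K^\#$ be compact and convex. Both projections of the graph of $F|_\Lambda$ have convex fibers. Applying Lemma 2.3(a) to both, as in [7, Sect. 6], we see that $F(\Lambda)$ is a continuum with $\check H^1(F(\Lambda))=0$. By Lemma 2.3(b) and the exact sequence of a pair, $\check H^1$ vanishes for every closed subset of $F(\Lambda)$. By the Mayer–Vietoris sequence, the intersection of two subcontinua of $F(\Lambda)$ is therefore connected.

Let $a\in F(\tau_a)$ and $b\in F(\tau_b)$, with $\tau_a,\tau_b\in K^\#$. Suppose that $a,b\notin M+z$. By strict separation and density of $K^\#$ in $K^*$, there is $\sigma_a\in K^\#$ with
$$\sigma_a(a)<h(\sigma_a)+\sigma_a(z).$$
Choose $\sigma_b$ in the same way. Then $\sigma(z)>0$ for all $\sigma\in[\sigma_a,\sigma_b]$, so $F([\sigma_a,\sigma_b])$ misses $M+z$.

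For $\tau\in\,]\tau_a,\sigma_a]$, optimality gives $F(\tau)\subset\{\sigma_a\le\sigma_a(a)\}$. Thus the convex sets $F(\tau)\cap\{\sigma_a\le\sigma_a(a)\}$ are nonempty for all $\tau\in[\tau_a,\sigma_a]$. Their graph is compact, so their union is a continuum. It contains $a$ and $F(\sigma_a)$ and misses $M+z$. Doing the same for $b$, we obtain a continuum $Q_z$ that contains $a,b$, misses $M+z$, and lies in some $F(\Lambda)$.

Any finitely many of the sets $Q_z$, together with $F([\tau_a,\tau_b])$, lie in one $F(\Lambda)$. So their intersection is a continuum. The intersection of the whole family is then also a continuum. It contains $a,b$ and lies in $I(a,b)$.

*Step 2: Coordinates.*

Suppose that $\dim V=m+1\ge3$, that $h$ is differentiable on $K^\#$, and that no $\tau\in K^\#$ vanishes on $V$. Translate $f$ so that $P\subset V$. The restrictions $\tau|_V$, $\tau\in K^\#$, form an open convex cone not containing $0$. So we can identify $V$ with $\mathbb R^m\times\mathbb R$ in such a way that these restrictions are
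$$\lambda(-\xi,1),\qquad\lambda>0,\ \xi\in U,$$
with $U$ open and convex. Then $h(\tau)=\min_P\tau=-\lambda u(\xi)$ for a differentiable convex function $u$.

The set $M$ is the intersection of the half-spaces $\{\tau\ge h(\tau)\}$, $\tau\in K^\#$. With $\alpha$ as in Lemma 4.4, it follows that
$$M\cap V=\operatorname{epi}\alpha,\qquad F(\tau)=\{y_\xi\},\quad y_\xi:=\big(\nabla u(\xi),\alpha(\nabla u(\xi))\big).$$
Hence $(M-y_\xi)\cap V=\operatorname{epi}(w\mapsto\varphi_w(\xi))$. Also $M=\operatorname{cl}((M\cap V)+K)$, because $P\subset M\cap V$ and $\inf_P\tau=h(\tau)$ on $K^*$.

Consequently, (CP) is equivalent to the quasiconcavity of all $\varphi_w$. Indeed, under (CP), Lemma 3.1(c) gives $y_\xi\in I(y_{\xi_1},y_{\xi_2})$ for $\xi\in[\xi_1,\xi_2]$. Intersecting the defining inclusion with $V$ gives quasiconcavity. Conversely, quasiconcavity gives that inclusion inside $V$. Adding $K$ and taking closures shows that the curve $y_\xi$, $\xi\in[\xi_1,\xi_2]$, lies in $I(y_{\xi_1},y_{\xi_2})$.

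Next, $h$ is $C^2$ iff $u$ is. In that case, for $\sigma|_V=\mu(-\xi,1)+(-\nu,0)$,
$$\nabla^2h(\tau)(\sigma,\sigma)=-\lambda^{-1}\nabla^2u(\xi)(\nu,\nu).$$
So $\nabla^2h$ has rank $m$ iff $\nabla^2u$ is positive definite. For $v=(v',c)\in V$, the condition $\tau(v)=0$ means $\xi\cdot v'=c$, and then
$$\kappa_v(\tau)=\lambda\,(\nabla^2u(\xi))^{-1}(v',v').\tag{8}$$
This positively homogeneous function is concave iff its restriction to $\lambda=1$ is. Thus $P$ is an MTW front iff $u$ satisfies statement (b) of Lemma 4.4.

*Step 3: Conclusion.*

Suppose that (CP) holds and $\dim P>1$. By Lemma 4.2, Step 2 applies and $\nabla u$ is injective. Lemma 4.4 shows that $P$ is an MTW front.

Conversely, let $P$ be an MTW front, translated into $V$. If some $\tau\in K^\#$ vanished on $V$, then $P\subset F(\tau)=\{\nabla h(\tau)\}$, contradicting $\dim V\ge3$. So Step 2 applies. The gradient $\nabla u$ is injective because $\nabla^2u$ is positive definite, and Lemma 4.4 gives (CP). □

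**Corollary 4.1** *Assume* ($\mathcal A1$).

(a) *If $p=2$, then* (CP) *holds.*

(b) *If $f$ is linear and $\Omega$ is a polytope, then* (CP) *holds iff $P$ is a union of finitely many points and segments.*

*Proof* In (a), $P$ lies in the boundary of a planar convex set. In (b), $P$ is a finite union of polytopes. It is not an MTW front, since $h$ is piecewise linear. □

In the next three examples, $K=\mathbb R^p_+$.

*Example 4.1* Let $\Omega=[0,1]^3$ and $f(x)=\sum_ix_iv_i$, where $v_1,v_2,v_3$ are the permutations of $(-1,2,2)$. Since $v_i+v_j\in\operatorname{int}K$ for $i\ne j$, a positive weight is nonpositive on at most one $v_i$. Hence $P$ is the tripod $\bigcup_i[0,v_i]$, and (CP) holds.

*Example 4.2* Consider the location problem $f_i(x)=|x-c_i|^2$, where $c_1,\dots,c_p\in\Omega\subset\mathbb R^m$ affinely span $\mathbb R^m$ and $m\ge2$. The weighted minimizer is $\sum_i\tau_ic_i/\sum_i\tau_i$. In the coordinates $(q,s)\mapsto(s-2c_i\cdot q)_i$ on $V$, the set $P-f(0)$ is an open piece of the paraboloid $s=|q|^2$. So $\nabla^2u$ is constant, and $P$ is an MTW front.

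Now take $p=3$, $m=2$, and let $\Omega$ instead be a disc inside the open triangle $c_1c_2c_3$. Then $\dim P=2$, but nonproportional weights share minimizers on the boundary of the disc. By Lemma 4.2, (CP) fails.

*Example 4.3* Let $f(x)=x$ on the unit ball of $\mathbb R^3$. Then $h(\tau)=-|\tau|$ and $\kappa_v(\tau)=|\tau||v|^2$, which is not concave. Thus (CP) fails, although the front is analytic and positively curved.

## 5 Semicontinuity and Hausdorff Well-posedness under Additive Uncertainty

Let $\Theta$ be a compact metric space, $\Gamma$ a metric space, and $\zeta:\Omega\times\Theta\times\Gamma\to\mathbb Y$ a continuous map. For a free disposal set $D$, a vector $k_0\in K\setminus\{0\}$ and $\varepsilon\ge0$, put
$$\mathcal S(\gamma,\varepsilon):=\mathrm{BEff}\big(\zeta(\cdot,\cdot,\gamma),D+\varepsilon k_0\big).$$
We use the usual semicontinuity notions [1, Definition 2.2]. As in [1, Definition 5.2], the problem is *Hausdorff well-posed at $\gamma_0$* if $\mathcal S(\gamma_0,0)\ne\emptyset$ and $\mathcal S$ is Hausdorff upper semicontinuous at $(\gamma_0,0)$.

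Solutions may disappear altogether when another scenario becomes much better than $\theta_0$. The next definition excludes this trivial source of instability.

**Definition 5.1** The problem is *strictly solvable at $\gamma_0$* if $\mathrm{BEff}(\zeta(\cdot,\cdot,\gamma_0),D-\delta e)\ne\emptyset$ for some $\delta>0$. It is *admissible at $\gamma_0$* if, in addition, $\zeta(x,\theta,\gamma_0)=f(x)+g(\theta)$ for some $g$.

No additivity or convexity is required for $\gamma\ne\gamma_0$. We also use the following assumption, which holds in Examples 4.2 and 4.3.

($\mathcal A2$) For every $\tau\in K^*\setminus\{0\}$, the function $\tau\circ f$ has a unique minimizer $x(\tau)$ on $\Omega$.

**Theorem 5.1** *Assume* ($\mathcal A1$), ($\mathcal A2$) *and* (CP). *If the problem is admissible at $\gamma_0$, then $\mathcal S$ is nonempty-valued near $(\gamma_0,0)$ and Hausdorff continuous at $(\gamma_0,0)$.*

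*Proof* *Step 1: A scalar description.* Strict solvability implies $D\ne\mathbb Y$. Since $\operatorname{cl}D+\operatorname{int}K\subset D$, also $\operatorname{cl}D\ne\mathbb Y$. The Gerstewitz-type function $\chi(y)=\max\{t:y-te\in\operatorname{cl}D\}$ is therefore finite and continuous; see [3]. Hence so is
$$\Phi(x,\gamma,\varepsilon):=\max_{(x',\theta)\in\Omega\times\Theta}\chi\big(\zeta(x,\theta_0,\gamma)-\zeta(x',\theta,\gamma)-\varepsilon k_0\big).$$
We have
$$\{\Phi(\cdot,\gamma,\varepsilon)<0\}\subset\mathcal S(\gamma,\varepsilon)\subset\{\Phi(\cdot,\gamma,\varepsilon)\le0\}.\tag{9}$$
The first inclusion follows from Lemma 2.2(b), with $T'$ supplied by strict solvability. The second holds because $\Phi>0$ puts a point of $-\operatorname{int}K$ in the cone of Definition 2.1.

Put $E=\operatorname{cl}(g(\Theta)-g(\theta_0)+D)$ and $T=M+E=f(\Omega)+E$, a closed set. At $(\gamma_0,0)$, the outer sets in (9) are
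$$S_<=\{x:f(x)\notin T\},\qquad S_\le=\{x:f(x)\notin\operatorname{int}T\}.$$
Strict solvability gives $S_<\ne\emptyset$.

*Step 2: $S_\le=\operatorname{cl}S_<$.* By ($\mathcal A2$), the maps $x(\tau)$ and $y(\tau):=f(x(\tau))$ are continuous on $K^*\setminus\{0\}$. Lemma 3.1(c) and closedness give
$$y(\eta)\in I(y(\sigma),y(\tau))\quad\text{for }\sigma,\tau\in K^*\setminus\{0\},\ \eta\in[\sigma,\tau].\tag{10}$$
Every point of $M$ lies above a boundary point of $M$ in the order of $K$, and hence above some $y(\tau)$. Since $S_<\ne\emptyset$, some $y(\tau)$ lies outside $T$. By continuity, $a:=y(\tau_1)\notin T$ for some $\tau_1\in K^\#$.

Let $c=f(x)\in\partial T$. If $c\in\operatorname{int}M$, choose $x'$ with $f(x')\in c-\operatorname{int}K$. By (1), $]x,x'[\,\subset S_<$, so $x\in\operatorname{cl}S_<$.

Otherwise $x=x(\tau_0)$ for some $\tau_0\in K^*\setminus\{0\}$. Moving $\tau_0$ toward $\tau_1$, we may assume that $y(\eta)\ne c$ for $\eta\in\,]\tau_0,\tau_1]$. It suffices to show that these points $y(\eta)$ lie outside $T$.

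Suppose that one of them lies in $M+z$ with $z\in E$. By (10), $c\in M+z$, and so $c-z\in\partial M$. Choose $\sigma\in K^*\setminus\{0\}$ with $\sigma(c-z)=h(\sigma)$. By ($\mathcal A2$), $c-z\in y(\sigma)+K$. If $y(\sigma)=c$, then $z\in-K$ and $a\in M+z$, which is false. So $y(\sigma)\ne c$.

Let $\tau_0'$ be the last point of $[\tau_0,\sigma]$ at which $y(\cdot)=c$. For $\tau\in\,]\tau_0',\sigma]$ we have $\tau(y(\tau))<\tau(c)$ and $\tau_0(y(\tau))\ge\tau_0(c)$. Hence
$$\sigma(y(\tau))<\sigma(c)=h(\sigma)+\sigma(z).$$
Thus $\tau_0'$ lies in the closure of
$$W:=\{\tau\in K^*\setminus\{0\}:y(\tau)\notin M+z\}.$$
This set is convex by (10), and $\tau_1\in\operatorname{int}W$. Therefore $]\tau_0',\tau_1]\subset W$.

On the other hand, $y(\eta)\in I(c,a)$. Lemma 3.1(a), applied with the weights $\tau_0'$ and $\tau_1$, gives $y(\eta)=y(\tau)$ for some $\tau\in[\tau_0',\tau_1]$. Here $\tau\ne\tau_0'$, since $y(\eta)\ne c$. So $y(\eta)\notin M+z$, a contradiction.

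*Step 3: Continuity.* Let $\rho>0$. By Step 2, the compact set $S_\le$ has a finite $\rho$-net contained in $S_<$. For $(\gamma,\varepsilon)$ near $(\gamma_0,0)$, the function $\Phi$ remains negative on this net. It also remains positive on the compact set $\{x\in\Omega:\operatorname{dist}(x,S_\le)\ge\rho\}$. By (9), $\mathcal S(\gamma,\varepsilon)$ is nonempty and within Hausdorff distance $\rho$ of $S_\le=\operatorname{cl}\mathcal S(\gamma_0,0)$. □

The converse needs only the simplest free disposal sets, and it does not use ($\mathcal A2$).

**Theorem 5.2** *Assume* ($\mathcal A1$), *suppose that* (CP) *fails, and let $D=d_0+K$ with $d_0\in\operatorname{int}K$.*

(a) *There is a problem with finite $\Theta$ and a compact interval $\Gamma$, admissible at every $\gamma$, for which $\mathcal S(\cdot,0)$ is not both lower semicontinuous and Hausdorff upper semicontinuous.*

(b) *There is an admissible problem with compact $\Theta$ and $\Gamma=\{\gamma_0\}$ that is not Hausdorff well-posed for any $k_0\in\operatorname{int}K$.*

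*Proof* Take $a,b,O_1,O_2,B_0$ from Lemma 3.2. The compact sets $\Omega_i:=f^{-1}(O_i)$ are at positive distance from each other.

(a) Let $y\in O_1$. Since $b\in P$ and $y\ne b$, we have $b-y\notin K$. So $\sigma(b)<\sigma(y)$ for some $\sigma\in K^*$. For $c\in F(\sigma)$ and small $\delta>0$, the vector $z=y-c-\delta e$ satisfies $y\in\operatorname{int}M+z$ and $b\notin M+z$. By compactness, there is a finite set $B'$ with
$$O_1\subset\operatorname{int}M+B',\qquad b\notin M+B'.$$

For $\gamma\ge0$, let $g(\cdot,\gamma)$ list the points of $B_0$ and of $B'+\gamma e$, with $g(\theta_0,\gamma)=d_0$, and put $\zeta=f+g$. Then
$$\mathcal S(\gamma,0)=S(B_0)\cap S(B'+\gamma e)\subset\Omega_1\cup\Omega_2.$$
The point $b$ shows that the problem is strictly solvable at every $\gamma$. The solution set increases with $\gamma$. By (2), it misses $\Omega_1$ for small $\gamma$ and meets $\Omega_1$ for large $\gamma$. Let $\gamma_0>0$ be the threshold, and take $\Gamma=[0,\gamma_0+1]$. If $\mathcal S(\gamma_0,0)$ meets $\Omega_1$, lower semicontinuity fails at $\gamma_0$. Otherwise Hausdorff upper semicontinuity fails there.

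(b) Put
$$t_0:=\inf\{t:f(x)\in b+te-\operatorname{int}K\text{ for some }x\in S(B_0)\cap\Omega_1\}.$$
This number is finite because $f^{-1}(a)\subset S(B_0)$. It is positive because the compact set $O_1$ misses $b-K$. Let $b'=b+t_0e$ and
$$B':=\{z:|z|\le1+\operatorname{diam}f(\Omega),\ b'-z\notin\operatorname{int}M\}.$$
The set $B'$ is compact, and $M+B'$ misses $b'-\operatorname{int}K$.

Let $y\in f(\Omega)\setminus(b'-\operatorname{int}K)$. Since $p\ge2$, the cone $K^*$ is generated by its boundary. So $\sigma(b'-y)\le0$ for some nonzero $\sigma\in\partial K^*$. Take a unit vector $k\in K$ with $\sigma(k)=0$, and take $c\in F(\sigma)$. Then $y-c-k\in B'$, so $y\in M+B'+(K\setminus\{0\})$. By (2), we conclude that
$$S(B')=f^{-1}(b'-\operatorname{int}K).$$

Take $\Theta=B_0\cup B'$, $\theta_0=d_0$ and $g(\theta)=\theta$. The point $b$ gives strict solvability. The infimum defining $t_0$ is not attained, so $\mathcal S(\gamma_0,0)\subset\Omega_2$. For every $\varepsilon>0$, since $k_0\in\operatorname{int}K$, there is $x\in S(B_0)\cap\Omega_1$ with $f(x)-\varepsilon k_0\in b'-\operatorname{int}K$. Then
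$$x\in S(B_0+\varepsilon k_0)\cap S(B'+\varepsilon k_0)=\mathcal S(\gamma_0,\varepsilon).$$
Hence the problem is not Hausdorff well-posed. □

Combining Theorems 3.1, 4.1, 5.1 and 5.2 gives the following characterization.

**Corollary 5.1** *Assume* ($\mathcal A1$) *and* ($\mathcal A2$), *and let $k_0\in\operatorname{int}K$. The following statements are equivalent.*

(a) *For every problem admissible at $\gamma_0$, the map $\mathcal S(\cdot,0)$ is Hausdorff continuous at $\gamma_0$.*

(b) *Every problem admissible at $\gamma_0$ is Hausdorff well-posed at $\gamma_0$.*

(c) *$\dim P\le1$, or $P$ is an MTW front.*

*In* (a) *and* (b), *one may either allow all free disposal sets or fix $D=d_0+K$ with $d_0\in\operatorname{int}K$.*

*Example 5.1* Assumption ($\mathcal A2$) cannot be dropped from Theorem 5.1. Let $K=\mathbb R^2_+$, $e=d_0=(1,1)$, and $f(x)=(x,-x)$ on $[0,1]$. Put $B_\gamma=\{d_0,(\frac12,-\frac12)-\gamma e\}$. Then (CP) holds, and the corresponding problem is admissible at $\gamma=0$. The weight $(1,1)$ shows that $S(B_\gamma)=[0,1]$ for $\gamma=0$, whereas (2) gives $S(B_\gamma)\subset[0,\frac12[$ for $\gamma>0$.

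*Remark 5.1* Theorems 4.3 and 5.1 of [1] assert semicontinuity and well-posedness without a condition such as (CP). Apart from compactness, continuity and natural quasiconvexity, they assume that $\operatorname{clcone}(\zeta(\Omega\times\Theta,\gamma)+D)$ is convex. In Theorem 5.2, adding a large multiple of $e$ to $\zeta$ makes this cone equal to $K$ and changes no solution set. Example 4.3 therefore yields counterexamples to both statements as printed. The reason is that convexity of $\operatorname{clcone}T$ does not pass to translates of $T$, a step used in the proofs of Theorem 3.2 and Lemma 5.2 of [1]. We have used only definitions from that paper.

## 6 Conclusions

For continuous, naturally quasiconvex problems with a compact convex feasible set and finitely many objectives, we determined when robust Benson efficient solution sets stay connected under all additive uncertainties and all free disposal sets. This always happens with two objectives. For linear problems on polytopes, it happens exactly when the proper front has no face of dimension two or more. A front of dimension at least two must be $C^2$, nondegenerate, and satisfy the weak Ma–Trudinger–Wang condition. With unique weighted minimizers and strict solvability, the same alternative governs Hausdorff continuity and well-posedness. We have not characterized stability without uniqueness, nor treated uncertainty that is nonadditive at the reference parameter.
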